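# A short proof of global convergence for two limited-memory methods based on the block BFGS update

Claude

*Autonomous unpublished manuscript*

**Abstract:** Vlček and Lukšan (2020) proposed a limited-memory variable metric algorithm which combines two modified block BFGS updates, the BNS update and vector corrections for conjugacy. They proved that, with the Wolfe line search and without restarts, it converges globally for uniformly convex functions with bounded Hessian matrices. We give a shorter, self-contained proof under the same assumptions. The separate trace and determinant estimates for the three updates are replaced by one elementary inequality for a sum of two squares, and no update formula has to be inverted. The proof also gives a linear rate of convergence independent of the number of variables.

**Keywords:** Unconstrained minimization, variable metric methods, limited-memory methods, block BFGS update, global convergence

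## 1 Introduction

We consider the problem

$$\min f(x):\ x\in\mathcal R^N$$

with a smooth function $f$, and the limited-memory variable metric (VM) algorithm proposed for it by Vlček and Lukšan [10, Algorithm 5.1]. Writing $g_k=\nabla f(x_k)$, the algorithm sets $x_{k+1}=x_k+s_k$, where $s_k=t_kd_k$ and $d_k=-H_kg_k$. The stepsize $t_k>0$ satisfies the Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\varepsilon_1t_k\,g_k^Td_k,\qquad g_{k+1}^Td_k\ge\varepsilon_2\,g_k^Td_k,\tag{1.1}$$

with $0<\varepsilon_1<1/2$ and $\varepsilon_1<\varepsilon_2<1$. The matrix $H_{k+1}$ is built from a few recent, possibly corrected, difference vectors $s_i$ and $y_i=g_{i+1}-g_i$. It is given either by one of two block updates or by the BNS update [1].

The main convergence result, Theorem 6.1 in [10], states that if $f$ is uniformly convex with bounded Hessian matrices, then the algorithm without restarts either reaches a zero gradient or gives $g_k\to0$. The only earlier proof known to us is the original one. Like the analysis of the L-BFGS method in [5], it estimates the trace and the determinant of $H_k^{-1}$, and it does so separately for each update. For this it needs the BFGS trace and determinant recursions, formulas from [9] for the inverse and the determinant of a block update, trace inequalities, and an explicit block inversion based on the variational theory of [10].

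We use none of these tools. Each of the three updates represents $v^TH_{k+1}v$ as the sum of the weighted squared norms of two vectors, from which $v$ can be recovered. This bounds $H_{k+1}$ from both sides, provided that two low-order matrices and their inverses are bounded. After a scaling, that condition takes a few lines to check for each update.

The sum of squares is the classical device for showing that an update is positive definite. For block updates see Gao and Goldfarb [2, Lemma 3.1], who adapt an argument of Schnabel [8]. Our Lemma 4.1 is a quantitative form of that argument. Bounds independent of $N$ are known for a limited-memory block method with Hessian-vector products [3, Lemma 1] and for L-BFGS matrices ([6, Lemma 4.1], [4, Theorem 2.5]). They concern repeated updates with symmetric positive definite curvature blocks, and do not cover the nonsymmetric blocks used in [10]. Our estimate of the corrected vectors condenses Lemmas 6.4 and 6.5 in [10], and the final line search argument is standard. Both are proved here in full.

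Sections 2 and 3 describe the corrections, the updates and the algorithm. The proof is given in Section 4.

We often drop the index $k$ and write $+$ and $-$ for the indices $k+1$ and $k-1$. The symbols $s$, $y$ and $b=s^Ty$ always denote uncorrected quantities. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$.

## 2 Vector corrections for conjugacy

Each iteration stores two vectors $\hat s,\hat y$ and their product $\hat b=\hat s^T\hat y$. If no correction is made, then $(\hat s,\hat y,\hat b)=(s,y,b)$ and we set $\mu=1$. If a correction is made, we set $\mu=2$ and

$$\alpha=s^T\hat y_-/\hat b_-,\qquad \gamma=\hat s_-^Ty-s^T\hat y_-,\qquad \hat b=b-\alpha^2\hat b_-,\qquad \bar b=b-\alpha\,\hat s_-^Ty=\hat b-\alpha\gamma,\tag{2.1}$$

$$\hat s=(\hat b/\bar b)(s-\alpha\hat s_-),\qquad \hat y=y-\alpha\hat y_-,\qquad \tilde s_-=\hat s_--(\gamma/\hat b)\,\hat s.\tag{2.2}$$

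The vector $\tilde s_-$ is auxiliary and is not stored. A correction is allowed only if $k\ge1$ and

$$\hat b>0,\qquad \bar b>\delta_2b,\qquad |\alpha\gamma|\le\delta\,\hat b,\qquad |\hat s_-|\le\theta|s_-|,\qquad |\hat y_-|\le\theta|y_-|,\tag{2.3}$$

where $\delta,\delta_2\in(0,1)$ and $\theta>1$. In terms of the parameters of [10], $\delta=\sqrt{\max[\delta_3,\delta_5]}$.

The definition of $\alpha$ gives $\hat s^T\hat y_-=0$. Hence $\hat s^T\hat y=\hat s^Ty=\hat b$, in agreement with our notation. Moreover, $\hat s_-^T\hat y=\hat s_-^Ty-\alpha\hat b_-=\gamma$, and therefore

$$[\tilde s_-,\hat s]^T[\hat y_-,\hat y]=\operatorname{diag}[\hat b_-,\hat b].\tag{2.4}$$

## 3 Three VM updates in a common form

Given a memory size $\hat m>1$, let $m=\min[k+1,\hat m]$ and

$$S=[\hat s_{k-m+1},\dots,\hat s_k],\qquad Y=[\hat y_{k-m+1},\dots,\hat y_k],\qquad A=S^TY.$$

All three updates have the form

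$$H_+=SXS^T+\zeta\,(I-SZ^{-T}Y^T)(I-YZ^{-1}S^T),\qquad \zeta=b/|y|^2,\tag{3.1}$$

with $X,Z\in\mathcal R^{m\times m}$. The two block updates are subject to tests with parameters $\varepsilon_D,\varepsilon_E,\varepsilon_F\in(0,1)$.

**The BNS update.** Let $D$ be the diagonal part of $A$, and $R$ its upper triangular part including the diagonal. Then

$$Z=R,\qquad X=R^{-T}DR^{-1}.\tag{3.2}$$

**The first block update.** If $\mu=2$, the column $\hat s_-$ of $S$ is replaced by $\tilde s_-$ for this update only, and $S$ and $A=S^TY$ denote the modified matrices. By (2.4), the diagonal of $A$ does not change. Partition $A$ into blocks $A_{ij}$, $i,j\in\{1,2\}$, with $A_{22}$ of order $\mu$. Again by (2.4), $A_{22}$ is diagonal. With $C=A_{11}-A_{12}A_{22}^{-1}A_{21}$, set

$$Z=A,\qquad X=V^T\begin{bmatrix}(CC^T)^{-1/2}&0\\0&A_{22}^{-1}\end{bmatrix}V,\qquad V=\begin{bmatrix}I&-A_{12}A_{22}^{-1}\\0&I\end{bmatrix}.\tag{3.3}$$

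Multiplied out, this is formula (3.7) of [10] with $X_{11}=(CC^T)^{-1/2}$. The update is allowed only if

$$\min_i\,(A_{22})_{ii}\ge\varepsilon_D\operatorname{Tr}A,\qquad \sigma_{\min}(C)\ge\varepsilon_E\operatorname{Tr}A,\tag{3.4}$$

where $\sigma_{\min}$ is the smallest singular value. For $m=\mu$, the empty blocks and the test on $C$ are omitted.

**The second block update.** Let $A=UL$, where $U$ is upper triangular, $L$ is lower triangular and their diagonals coincide. Then

$$Z=A,\qquad X=U^{-T}U^{-1}.\tag{3.5}$$

The update is allowed only if this factorization exists and

$$A_{mm}\ge\varepsilon_F\operatorname{Tr}A,\qquad \min_iL_{ii}^2\ge\varepsilon_F\|L\|_F^2.\tag{3.6}$$

We state the algorithm with a free choice among the allowed operations.

**Algorithm 3.1**

*Step 1: Initiation.* Choose $x_0\in\mathcal R^N$ and set $H_0=I$, $k=0$.

*Step 2: Line search.* If $g=0$, stop. Otherwise set $d=-Hg$, find $t$ satisfying (1.1) and compute $x_+,s,y,b$.

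*Step 3: Correction.* Store either the uncorrected pair or, if it is allowed, the corrected pair (2.2).

*Step 4: VM update.* Define $H_+$ by (3.1), using the BNS update or any allowed block update. Increase $k$ by one and go to Step 2.

Every run of Algorithm 5.1 in [10], for either of its two methods, is a run of Algorithm 3.1. Indeed, Step 3 of that algorithm enforces (2.3). Its Step 7 enforces (3.4), even with $\varepsilon_E$ multiplied by $1+\|A_{22}^{-1}A_{21}\|_F^2$. Steps (ii) and (iv) of its Procedure 5.1 enforce (3.6). Its remaining tests can only reject a correction or a block update.

## 4 Global convergence

We work under Assumption 6.1 of [10].

**Assumption 4.1.** *The function $f$ is bounded below and twice differentiable. There are constants $0<\underline G\le\overline G<\infty$ such that the eigenvalues of its Hessian matrix $G(x)$ lie in $[\underline G,\overline G]$ for all $x\in\mathcal R^N$.*

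We write $p\lesssim q$ if $p\le cq$, where $c$ depends only on $\underline G$, $\overline G$ and the parameters of the algorithm. In particular, $c$ does not depend on $k$, $N$ or $x_0$. A matrix $M$ is called *bounded* if $\|M\|\lesssim1$, and *tame* if it is invertible and both $M$ and $M^{-1}$ are bounded.

Transposes and inverses of tame matrices are tame, and so is the product of two tame matrices. For $M$ of order $m\le\hat m$, the product of the singular values gives $|\det M|\le\sigma_{\min}(M)\|M\|^{m-1}$. Hence

$$\|M\|\lesssim1\ \text{ and }\ |\det M|\gtrsim1\quad\Longrightarrow\quad M\text{ is tame}.\tag{4.1}$$

The first lemma assumes no relation between $S$, $K$ and $X$, so it applies to all three updates.

**Lemma 4.1.** *Let $S,K\in\mathcal R^{N\times m}$, let $\zeta>0$ and let $X\in\mathcal R^{m\times m}$ be symmetric positive definite. Then $H_+=SXS^T+\zeta(I-SK^T)(I-KS^T)$ satisfies, for all $v\in\mathcal R^N$,*

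$$\frac{|v|^2}{1/\zeta+\|K\|^2\|X^{-1}\|}\ \le\ v^TH_+v\ \le\ \Big(\|X\|\,\|S\|^2+\zeta\,(1+\|K\|\,\|S\|)^2\Big)|v|^2.$$

**Proof.** Put $w=S^Tv$ and $r=v-Kw$. Then

$$v^TH_+v=w^TXw+\zeta|r|^2,$$

which gives the upper bound. Since $v=r+Kw$ and $|w|^2\le\|X^{-1}\|\,w^TXw$, the Cauchy–Schwarz inequality gives

$$|v|^2\le\big(|r|+\|K\|\,|w|\big)^2\le\big(1/\zeta+\|K\|^2\|X^{-1}\|\big)\big(\zeta|r|^2+w^TXw\big).\qquad\square$$

The next two lemmas concern any iteration $k$ of Algorithm 3.1 for which $s_0,\dots,s_k$ are defined and nonzero.

**Lemma 4.2.** *Let Assumption 4.1 hold. Then $\hat b>0$ and*

$$\underline G\le b/|s|^2\le\overline G,\qquad \underline G\le|y|^2/b\le\overline G,\tag{4.2}$$

$$|\hat s|^2+|\hat y|^2\lesssim\hat b.\tag{4.3}$$

*If a correction is made, then also $|\tilde s_-|^2\lesssim\hat b_-$.*

**Proof.** We have $y=Ms$ with $M=\int_0^1G(x+\xi s)\,d\xi$. The two quotients in (4.2) are the Rayleigh quotients of $M$ at $s$ and $M^{1/2}s$. This proves (4.2), and with it the lemma for an uncorrected pair.

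For a corrected pair, (2.1) and (2.3) give $\hat b>0$ and

$$(1-\delta)\hat b\le\bar b\le2\hat b,\qquad b\le2\hat b/\delta_2,\qquad \alpha^2\hat b_-<b.$$

The inequality $b\le2\hat b/\delta_2$ is trivial for uncorrected pairs, so it holds in every iteration, including the preceding one. Thus (2.3) and (4.2) yield

$$\alpha^2\big(|\hat s_-|^2+|\hat y_-|^2\big)\le\theta^2\alpha^2\big(|s_-|^2+|y_-|^2\big)\lesssim\alpha^2b_-\lesssim\alpha^2\hat b_-<b.$$

Since $|s|^2+|y|^2\lesssim b$ and $0<\hat b/\bar b\le1/(1-\delta)$, from (2.2) we obtain $|\hat s|^2+|\hat y|^2\lesssim b\lesssim\hat b$. This proves (4.3) with one constant for all iterations.

Finally, $\gamma=\hat s_-^T\hat y$ and (4.3) give $|\tilde s_-|\le(1+|\hat s||\hat y|/\hat b)\,|\hat s_-|\lesssim\hat b_-^{1/2}$. $\square$

**Lemma 4.3.** *Let Assumption 4.1 hold. Then $H_+$ can be written in the form (3.1), with the same $\zeta$, so that $S,Y$ are bounded, $X,Z$ are tame and $X$ is symmetric positive definite.*

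**Proof.** For a positive diagonal matrix $\Lambda$, the substitution

$$(S,\,Y,\,Z,\,X)\ \to\ (S\Lambda,\ Y\Lambda,\ \Lambda Z\Lambda,\ \Lambda^{-1}X\Lambda^{-1})$$

leaves $H_+$ unchanged and replaces $A$ by $\Lambda A\Lambda$. It preserves the relations (3.2). If $\Lambda$ is a multiple of $I$, it also preserves (3.3)–(3.6), by homogeneity.

Take $\Lambda=D^{-1/2}$ for the BNS update and $\Lambda=(\operatorname{Tr}A)^{-1/2}I$ for the block updates. In both cases $\Lambda_{ii}^2\le1/A_{ii}$. By Lemma 4.2, the $i$th columns of $S$ and $Y$ have squared norms $\lesssim A_{ii}$. After the substitution, therefore, $S$, $Y$ and $A$ are bounded, and $D=I$ or $\operatorname{Tr}A=1$, respectively.

(i) For the BNS update, $R$ is bounded and $\det R=1$. Thus $Z=R$ and $X=R^{-T}R^{-1}$ are tame by (4.1).

(ii) For the first block update, $A_{22}$ is tame by (3.4), so $V$ and $C$ are bounded. Then $V$ is tame because $\det V=1$, and $(CC^T)^{1/2}$ is tame by (3.4). Hence $X$ is tame. The matrix $VA$ is block triangular with diagonal blocks $C$ and $A_{22}$. Thus $|\det A|\ge\varepsilon_E^{m-\mu}\varepsilon_D^{\mu}$, and $Z=A$ is tame by (4.1).

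(iii) For the second block update, $L_{mm}^2=A_{mm}\in[\varepsilon_F,1]$. Hence (3.6) gives

$$\varepsilon_F\|L\|_F^2\le L_{mm}^2\le1,\qquad L_{ii}^2\ge\varepsilon_FL_{mm}^2\ge\varepsilon_F^2,\quad 1\le i\le m.$$

So $L$ is bounded and $\det A=(\det L)^2\ge\varepsilon_F^{2m}$. By (4.1), $L$ and $Z=A$ are tame, and so are $U=AL^{-1}$ and $X=U^{-T}U^{-1}$.

In each case the defining formula shows that $X$ is congruent to a symmetric positive definite matrix. $\square$

The following theorem contains Theorem 6.1 of [10].

**Theorem 4.1.** *Let Assumption 4.1 hold. Then Algorithm 3.1, and in particular Algorithm 5.1 of [10] without restarts, is well defined. It either stops with $g_k=0$ or generates a sequence with $\lim_{k\to\infty}|g_k|=0$. Moreover, the minimizer $x^\star$ of $f$ satisfies*

$$\tfrac12\,\underline G\,|x_k-x^\star|^2\le f(x_k)-f(x^\star)\le\rho^k\big(f(x_0)-f(x^\star)\big),\tag{4.4}$$

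*where $\rho\in(0,1)$ depends only on $\underline G$, $\overline G$ and the parameters of the algorithm.*

**Proof.** Suppose that $H$ is symmetric positive definite and $g\ne0$, so that $g^Td<0$. A Wolfe stepsize exists along every descent direction of a continuously differentiable function that is bounded below [7, Lemma 3.1]. Thus $s$ is defined and nonzero.

Apply Lemma 4.1 to the representation in Lemma 4.3, with $K=YZ^{-1}$. The matrices $S$, $K$, $X$ and $X^{-1}$ are bounded, and $1/\zeta\in[\underline G,\overline G]$ by (4.2). Hence the eigenvalues of the symmetric matrix $H_+$ lie in an interval $[c_1,c_2]$, where $0<c_1\le1\le c_2$ depend only on $\underline G$, $\overline G$ and the parameters. Since $H_0=I$, induction shows that the algorithm is well defined and that the eigenvalues of every $H_k$ lie in $[c_1,c_2]$.

The second condition in (1.1) and (4.2) now give

$$(1-\varepsilon_2)\,g^THg\le y^Td\le\overline G\,t\,|Hg|^2\le\overline G\,c_2\,t\,g^THg,$$

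so $t\ge(1-\varepsilon_2)/(\overline Gc_2)$. By the first condition in (1.1),

$$f(x)-f(x_+)\ge\varepsilon_1t\,g^THg\ge c_3|g|^2,\qquad c_3=\frac{\varepsilon_1(1-\varepsilon_2)\,c_1}{\overline G\,c_2}.\tag{4.5}$$

As $f$ is bounded below, summation yields $\sum_k|g_k|^2<\infty$. Thus $g_k\to0$ unless the algorithm stops.

Finally, Taylor's theorem gives, for all $z\in\mathcal R^N$,

$$f(z)-f(x)\ge g^T(z-x)+\tfrac12\,\underline G\,|z-x|^2\ge-|g|^2/(2\underline G).\tag{4.6}$$

In particular $f$ has a minimizer $x^\star$, and $|g|^2\ge2\underline G\,(f(x)-f(x^\star))$. Together with (4.5), this proves the right inequality in (4.4) with $\rho=1-2\underline Gc_3\in(0,1)$. The left one is the first inequality in (4.6) with $x=x^\star$ and $z=x_k$. $\square$

The factor $1+\|A_{22}^{-1}A_{21}\|_F^2$, which is included in the eigenvalue test of [10] for the sake of global convergence, was not used. Neither were the tests with the parameters $\delta_1,\delta_4,\delta_6,\delta_7$ of [10]. They may still matter for numerical efficiency.

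## 5 Conclusions

For uniformly convex functions with bounded Hessian matrices, the global convergence theorem of Vlček and Lukšan follows from a quantitative form of the usual positive definiteness argument. The particular update enters only through the check that two scaled matrices of order at most $\hat m$, and their inverses, are bounded. The R-linear convergence noted in [10] is obtained along the way, with a rate that does not depend on $N$.
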